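# On the Algebraic Limit Sets of the Modes of Gaussian Kernel Density Estimates with Bounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean shift (MS) algorithm searches for the modes of a kernel density estimate (KDE), and a standard proof of its convergence assumes that the stationary points are isolated. For the Gaussian kernel this is now known to hold for every finite data set. We show how badly it can fail in the limit of many bounded data points. For a fixed bandwidth, a nonempty real algebraic set is a limit of mode sets of Gaussian KDEs with uniformly bounded data if and only if it has an equation $\|x\|^{2k}+\sum_{j=1}^k a_j(x)\|x\|^{2(k-j)}=0$ with $\deg a_j\le j$. The same condition characterizes the algebraic sets that are exactly the mode set of a countable Gaussian mixture with bounded centers, or of a mixture with a smooth, compactly supported mixing density. Cassini ovals, tori, and knots of every type occur. Non-circular ellipses do not.

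*Keywords:* Mean Shift Algorithm, Gaussian KDE, Isolated Stationary Points, Real Algebraic Set, Circular Polynomial.

## 1. Introduction

The mean shift (MS) algorithm [1, 2, 3] locates modes of an estimated probability density function (pdf) by repeated local averaging. Its fixed points are the stationary points of the estimate. In clustering, each mode represents one cluster, which is meaningful only if the modes are separated from each other.

Aliyari Ghassabeh [4] proved that the MS sequence converges when the stationary points are isolated. For the Gaussian kernel, he also proved that they are isolated when the data lie in a ball of radius smaller than the bandwidth. This condition does not involve the number of data points, but it forces heavy smoothing, and the search for a more useful condition was left open. Wang [5] has recently proved isolatedness for every finite data set. That theorem gives no separation between the stationary points. It does not say on which sets the modes can accumulate when more and more data are placed in a bounded region.

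In this paper, we answer this question for algebraic sets. Call a set *circular* if it is the real zero set of a polynomial
$$
\|x\|^{2k}+\sum_{j=1}^{k}a_j(x)\|x\|^{2(k-j)},\qquad k\ge1,\quad \deg a_j\le j. \tag{1}
$$
We first show that, for a fixed bandwidth and uniformly bounded data, an algebraic set of limits of stationary points must be circular. We then realize every nonempty circular set as the exact mode set of a Gaussian mixture with compactly supported mixing measure. The measure can be chosen smooth or countably supported, and one ball suffices for all bandwidths $h\le1$. Finite data sets in the same ball have mode sets converging to the given set.

Consequently, Wang's theorem does not extend to bounded infinite sequences of centers. Moreover, no bandwidth-independent topological restriction replaces the isolatedness proved in [4]: every closed manifold is diffeomorphic to the mode set of such a mixture in some dimension. The obstruction that remains is algebraic, and it already excludes the ellipse.

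Section 2 fixes the notation, and Section 3 discusses earlier results. Section 4 contains the necessary condition, the construction, the characterization (Theorem 1), and its consequences. Section 5 concludes. The longer proofs of lemmas are in the Appendix.

## 2. Mean shift algorithm and Gaussian mixtures

Throughout, $D\ge2$, and $B_r$ is the closed ball of radius $r$ about the origin of $\mathbb R^D$. On $\mathbb C^D$ we write $z\cdot w=\sum z_jw_j$ and $\|z\|^2=\sum|z_j|^2$. The Gaussian kernel with bandwidth $h>0$ is
$$
\varphi_h(x)=(2\pi h^2)^{-D/2}\exp\big(-\|x\|^2/(2h^2)\big).
$$
A finite positive measure $\mu\neq0$ defines the mixture $f=\varphi_h*\mu$. The KDE of the data $x_1,\dots,x_n$ is the case $\mu=\frac1n\sum\delta_{x_i}$. The MS iteration is
$$
y_{j+1}=y_j+m(y_j),\qquad m=h^2\,\nabla f/f .
$$
A *mode* is a local maximizer of $f$, not necessarily strict. Multiplying $\mu$ by a positive constant changes neither the modes nor $m$, so we do not normalize the measures that we construct. A general common covariance matrix reduces to $h^2I$ by a linear change of variables.

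We use three elementary facts.

**(F1)** If $\mu$ is supported in $B_R$ and $\|x\|>R$, then
$$
x\cdot\nabla f(x)=h^{-2}\int x\cdot(y-x)\,\varphi_h(x-y)\,d\mu(y)<0 .
$$
So all stationary points lie in $B_R$ (compare [4, Lemma 1]).

**(F2)** The probability measures on $B_R$ form a weakly compact set, in which the empirical measures are dense. Weak convergence in this set implies locally uniform convergence of the mixtures and of all their derivatives.

**(F3)** Define commuting operators
$$
X_jg=y_jg-h^2\partial_jg=\varphi_h^{-1}\,(-h^2\partial_j)(\varphi_h g),\qquad j=1,\dots,D.
$$
If $g$ is smooth with bounded derivatives of every order, integration by parts gives
$$
\varphi_h*\big(P(X)g\big)=P\cdot(\varphi_h*g) \tag{2}
$$
for every polynomial $P$. Up to conjugation, the $X_j$ are the creation operators of the Bargmann transform [6].

## 3. Limitations of the previous results

Convergence of the Gaussian MS sequence for finite data is settled. Yamasaki and Tanaka proved it without assuming isolatedness [7, 8]. Isolatedness itself was long assumed without proof [9]. Wang [5] derived it from Ax's transcendence theorem, and Okuno [10] and Améndola and Rodriguez [11] extended his result to unequal covariance matrices. These isolatedness proofs use a field generated by finitely many exponentials, and they do not pass to limits of data sets.

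For $D=1$, boundedness of the data controls the number of modes independently of $n$. This was proved using the growth of the mixture in the complex plane [12, 13]. Our necessary condition uses the same idea on a complex variety. Kashyap and Krishnapur [14] constructed mixtures with centers in $[-R,R]^D$ and at least a constant times $(R/h)^{2D}$ modes. Their result concerns the number of modes and not the shape of the mode set.

For $D\ge2$, it is familiar that the uniform measure on a large sphere produces a sphere of modes. The earlier examples of non-isolated modes with compactly supported positive mixing measure that we know all come from rotational symmetry.

Enciso, García-Ferrero, and Peralta-Salas [15] used approximation theorems to construct solutions of parabolic equations with prescribed local hot spots and level hypersurfaces, up to small errors. Approximation alone cannot produce a curve of modes, because an arbitrarily small perturbation breaks the curve into isolated points. We therefore solve an equation exactly, while keeping the mixing measure positive and compactly supported.

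## 4. Theoretical results for the sets of modes

### 4.1. A necessary condition

We call a real polynomial of the form (1) *circular of order $k$*. In the plane, these polynomials define the classical totally circular curves. Equivalently, (1) is obtained by setting $t=\|x\|^2$ in a polynomial of total degree $k$ in $(x,t)$ whose coefficient of $t^k$ is $1$.

Products and translates of circular polynomials are circular, and circular sets are compact. Furthermore,
$$
\text{every algebraic subset of a circular set is circular.} \tag{3}
$$
Indeed, if $P$ is circular and $\{P_0=0\}\subset\{P=0\}$, then $P^{2l}+P_0^2$ is circular for large $l$ and has zero set $\{P_0=0\}$.

**Lemma 1.** *Let $\mu\ne0$ be a finite positive measure with compact support. If $S$ is a nonempty semialgebraic set of stationary points of $\varphi_h*\mu$, then the smallest real algebraic set containing $S$ is circular.*

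### 4.2. A smooth mixing density with prescribed modes

Let $V$ be a nonempty circular set. After a translation, we may assume $0\in V$. We first choose an equation for $V$ that has no local minima outside $V$.

**Lemma 2.** *There is a circular polynomial $Q\ge0$ with zero set $V$ such that*

*(i) $\|\nabla\log Q(x)\|\to\infty$ as $x\notin V$ approaches $V$;*

*(ii) at every stationary point of $\log Q$ outside $V$, the Hessian of $\log Q$ has a negative eigenvalue.*

Fix this $Q$, and write it in the form (1). Call a smooth function $G$ *admissible on $B_r$* if $G>0$ on $B_r$ and the Hessian of $\log(QG)$ has a negative eigenvalue at every stationary point of $\log(QG)$ in $B_r\setminus V$. Positive constants are admissible by (ii), and positive multiples of admissible functions are admissible.

Admissibility is an open condition in $C^2(B_r)$. To see this, note that for admissible $G$ the function
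$$
\max\big\{\|\nabla\log(QG)\|,\ -\lambda_{\min}(\nabla^2\log(QG))\big\}
$$
is positive and continuous on $B_r\setminus V$, and tends to infinity at $V$ by (i). It therefore has a positive lower bound. A small change of $G$ adds a $C^2$-small function to $\log(QG)$.

We look for a mixture of the form $1-QG$ with $G>0$. By (2), the function $1-Q(X)g$ is a mixing density for $1-Q\cdot(\varphi_h*g)$. So we need a positive $g$ such that $Q(X)g\le1$ everywhere, with equality outside a ball.

It is convenient to rescale. For $0<\delta,\varepsilon\le1$, put
$$
Q_\delta(x)=\delta^{2k}Q(x/\delta),\qquad L=Q_\delta(X),
$$
where $X_j=y_j-\varepsilon^2\partial_j$ is now formed with bandwidth $\varepsilon$. In the next two lemmas, constants do not depend on $\delta$ or $\varepsilon$. The degree bounds in (1) are used in the first of them.

**Lemma 3.** *For all sufficiently small $\delta$ and $\varepsilon$, there is a smooth real function $u$ on $\{\|y\|>1\}$ with $Lu=1$. On $\{\|y\|\ge2\}$ it is positive and satisfies*
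$$
\big|\partial^\alpha\big(u-\|y\|^{-2k}\big)\big|\le C_\alpha(\delta+\varepsilon)
$$
*for every multi-index $\alpha$.*

**Lemma 4.** *There is a constant $c>0$ such that, for all sufficiently small $\delta$ and $\varepsilon$, there is a smooth function $g>0$ on $\mathbb R^D$ with the following properties:*

*(i) $g=c$ on $B_2$, and $|\partial^\alpha g|\le C_\alpha$ on $\mathbb R^D$ for every $\alpha$;*

*(ii) $\tilde p=1-Lg$ is positive for $\|y\|<4$ and zero for $\|y\|\ge4$;*

*(iii) $x\cdot\nabla(\varphi_\varepsilon*\tilde p)(x)<0$ for $\|x\|\ge1$.*

We now return to the bandwidth $h$. For a small $\delta_0$ depending only on $Q$, set
$$
\delta=\frac{\delta_0}{\max\{1,h\}},\qquad \varepsilon=\delta h,\qquad p(y)=\tilde p(\delta y),\qquad G(x)=\delta^{2k}(\varphi_\varepsilon*g)(\delta x).
$$
Then $\delta,\varepsilon\le\delta_0$, and (2) gives
$$
(\varphi_h*p)(x)=(\varphi_\varepsilon*\tilde p)(\delta x)=1-Q(x)G(x).
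$$

Choose $\rho$ so that $Q>0$ and $x\cdot\nabla\log Q\ge k$ for $\|x\|\ge\rho$. By Lemma 4(i), $\varphi_\varepsilon*g\to c$ in $C^2(B_1)$ as $\delta_0\to0$. For small $\delta_0$, it follows that $G$ is admissible on $B_\rho$ and that $x\cdot\nabla\log(QG)>0$ for $\rho\le\|x\|\le1/\delta$. By Lemma 4(iii), $QG$ has no stationary point with $\|x\|\ge1/\delta$. We have proved the following.

**Lemma 5.** *There is a constant $C$, depending only on $V$, with the following property. For every $h>0$ and for $R=C\max\{1,h\}$, there is a smooth function $p$, positive for $\|y\|<R$ and zero elsewhere, such that $\varphi_h*p=1-QG$, where $G$ is admissible on every ball.*

At a stationary point outside $V$, the Hessian of $1-QG$ equals $-QG\,\nabla^2\log(QG)$. Hence $f=\varphi_h*p$ has the following property:

**(P)** *The set of global maximizers of $f$ is $V$, and the Hessian of $f$ has a positive eigenvalue at every other stationary point.*

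In particular, the mode set of $f$ is exactly $V$.

### 4.3. Discrete data and the characterization

The next lemma replaces $p$ by countably many point masses without losing the factor $Q$. The idea of exhausting a density by atoms that reproduce its integrals against a class of analytic functions goes back to Wolff [16].

**Lemma 6.** *Let $p$ and $R$ be as in Lemma 5. For every $\theta>0$, there is a finite positive measure $\nu$, concentrated on a countable subset of $B_R$, such that $\varphi_h*\nu=\varphi_h*p+QH$, where $H$ is smooth and $\|H\|_{C^2(B_R)}\le\theta$.*

**Theorem 1.** *Let $V\subset\mathbb R^D$ be a nonempty real algebraic set, and fix $h>0$. The following statements are equivalent.*

*(a) $V$ is circular.*

*(b) $V$ is the mode set of $\varphi_h*p$ for some smooth, compactly supported pdf $p$.*

*(c) $V$ is the mode set of $\sum_{i=1}^\infty w_i\varphi_h(x-x_i)$ for some bounded sequence $(x_i)$ and positive weights with sum one.*

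*(d) There is a sequence of finite data sets, all in one ball, such that the mode sets of their KDEs with bandwidth $h$ converge to $V$ in the Hausdorff metric.*

*(e) There is a sequence of finite data sets, all in one ball, such that the stationary sets $S_l$ of their KDEs with bandwidth $h$ satisfy $\operatorname{dist}(v,S_l)\to0$ for every $v\in V$.*

*If $V$ is circular, the support in (b), the centers in (c), and the data in (d) can be placed in a ball of radius $C\max\{1,h\}$, where $C$ and the center of the ball depend only on $V$. In (b) and (c), all points of $V$ can be made global maximizers.*

*Proof.* Lemma 1 shows that (b) and (c) each imply (a). Clearly (d) implies (e). If (e) holds, then by (F2) a subsequence of the empirical measures converges to a compactly supported probability measure $\mu$, and the gradients of the KDEs converge locally uniformly. Every point of $V$ is then stationary for $\varphi_h*\mu$, and Lemma 1 gives (a).

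Now assume (a), with $0\in V$. Take $p$, $G$, and $R$ from Lemma 5, and put $f=\varphi_h*p$. Property (P) gives (b).

For (c), apply Lemma 6 with $\theta$ so small that $G-H$ is admissible on $B_R$. We have $\varphi_h*\nu=1-Q(G-H)$. By (F1), $V\subset B_R$ and $\varphi_h*\nu$ has no stationary point outside $B_R$. Therefore $\varphi_h*\nu$ also satisfies (P).

For (d), fix $r>0$, and choose $v_1,\dots,v_N\in V$ so that every point of $V$ is within distance $r$ of one of them. Let $\Pi(x)=\prod_i\|x-v_i\|^2$. Let $q\ge0$ be a nonzero smooth function with compact support in the interior of $B_R$. For small $t>0$, the function $p_t=p-t\,\Pi(X)q$ is nonnegative, where $X$ is formed with bandwidth $h$. By (2),
$$
f_t:=\varphi_h*p_t=f-t\,\Pi\cdot(\varphi_h*q).
$$
The global maximizers of $f_t$ are exactly $v_1,\dots,v_N$.

At every point of the compact set $K=\{x\in B_R:\operatorname{dist}(x,V)\ge r\}$, the function $f$ has a nonzero gradient or a positive Hessian eigenvalue. This condition is open in $C^2(B_R)$, so we can fix $t>0$ for which it also holds for $f_t$.

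By (F2), a positive multiple of $f_t$ can be approximated in $C^2(B_{R+r})$, as closely as we wish, by a KDE with data in $B_R$. A sufficiently close KDE has no mode in $K$, and by (F1) it has none outside $B_R$. It has a mode within distance $r$ of each $v_i$, since $v_i$ is a strict local maximizer of $f_t$. Its mode set is therefore within Hausdorff distance $2r$ of $V$. Letting $r\to0$ proves (d). □

### 4.4. Consequences

The following equations have the form (1), so their zero sets satisfy all the statements of Theorem 1.

1. Cassini ovals: $\|x\|^4-2a^2(x_1^2-x_2^2)+a^4-b^4=0$. For $a=b>0$, this is a figure eight.
2. The cardioid $(\|x\|^2-x_1)^2-\|x\|^2=0$, which has a cusp.
3. Tori of revolution in $\mathbb R^3$: $(\|x\|^2+a^2-b^2)^2-4a^2(x_1^2+x_2^2)=0$, with $a>b>0$.

For ellipses, we instead obtain a lower bound on the MS step that is independent of the sample size.

**Corollary 1.** *Let $\Gamma\subset\mathbb R^2$ be a compact arc of positive length on a non-circular ellipse, and let $h,R>0$. There is $\beta>0$ such that $\max_{x\in\Gamma}\|m(x)\|\ge\beta$ for every finite data set in $B_R$.*

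*Proof.* Otherwise, (F2) gives a probability measure on $B_R$ whose mixture is stationary on $\Gamma$. By Lemma 1, a circular polynomial vanishes on the ellipse, and so is divisible by its equation. In principal axes, comparison of the terms of highest degree shows that $x_1^2/a^2+x_2^2/b^2$ divides $(x_1^2+x_2^2)^k$. This forces $a^2=b^2$. □

**Corollary 2.** *Fix $h>0$.*

*(i) Every nonempty closed smooth hypersurface in $\mathbb R^D$, and every smooth knot or link in $\mathbb R^3$, is ambient isotopic to an arbitrarily close submanifold that satisfies (a)–(e).*

*(ii) Every nonempty closed smooth manifold is diffeomorphic to a submanifold of some $\mathbb R^D$ that satisfies (a)–(e).*

*Proof.* (i) We adapt Seifert's approximation argument [17]. The given set is the regular zero set of a smooth map $F=(F_1,\dots,F_l)$ with $F_1\ge1$ for $\|x\|\ge\rho$, for some $\rho$. For a hypersurface, this follows from the Jordan–Brouwer theorem, with $l=1$. For a link, take $\{F_1=0\}$ to be the boundary of a thickened Seifert surface, which the link divides into two halves. Then take $F_2$ to change sign transversally between the halves.

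Approximate $F$ in $C^1(B_{3\rho})$ by a polynomial map $(P_1,\dots,P_l)$, and replace $P_1$ by $P_1+(\|x\|/2\rho)^{2N}$. For large $N$, the new first component is a positive multiple of a circular polynomial, is $C^1$-close to $F_1$ on $B_\rho$, and is positive for $\|x\|\ge\rho$. The zero set of the new map is circular by (3). By stability of regular zero sets, it is close and isotopic to the given set.

(ii) By the Nash–Tognoli theorem [18, Chapter 14], the manifold is diffeomorphic to a compact nonsingular real algebraic set $W$. Choose $a$ with $a-\|x\|^2>0$ on $W$. By Schmüdgen's theorem [19], a polynomial that is positive on a compact real algebraic set agrees on it with a sum of squares of polynomials. Thus $a-\|x\|^2=\sum s_i(x)^2$ on $W$. The graph of $(s_i)$ over $W$ is an algebraic subset of a sphere, and (3) applies. □

Finally, for a compactly supported probability measure $P$, consider maximizing
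$$
\ell(\nu)=\int\log(\varphi_h*\nu)\,dP
$$
over probability measures $\nu$. This is the nonparametric maximum likelihood problem [20], and also the Lagrangian form of the rate-distortion problem with squared error [21]. Maximizers have finite support when $P$ does [5], and also in dimension one [21].

**Corollary 3.** *If the support of a maximizer of $\ell$ is algebraic, then it is circular. Conversely, every probability measure $\nu$ on a circular set is the unique maximizer of $\ell$ for some $P$ with a smooth, compactly supported density.*

*Proof.* We use the usual first-order condition [20]. Let $\nu$ be a maximizer and put $d\mu=dP/(\varphi_h*\nu)$. Differentiating $\ell$ towards a point mass gives $\varphi_h*\mu\le1$. Since $\int\varphi_h*\mu\,d\nu=1$, equality holds on the support of $\nu$, and Lemma 1 applies.

Conversely, take $p$ from Lemma 5 and put $dP=(\varphi_h*\nu)\,p\,dy$. Its total mass is $\int\varphi_h*p\,d\nu=1$. For any probability measure $\nu'$, Jensen's inequality gives
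$$
\ell(\nu')-\ell(\nu)\le\log\int\varphi_h*p\;d\nu'\le0 .
$$
Equality forces $\varphi_h*\nu'=\varphi_h*\nu$ on an open ball, hence everywhere by analyticity. Thus $\nu'=\nu$. □

## 5. Conclusion

The stationary points of a Gaussian KDE are isolated for each finite data set, but this property is lost in the limit, even for bounded data and a fixed bandwidth. Among nonempty algebraic sets, the possible limits of the mode sets are exactly the circular ones. They include knots of every type and exclude non-circular ellipses.

Two questions remain open. We have not classified the limit sets that are not algebraic. We also have not determined the smallest ball that must contain the data for a given circular set.

## Appendix

We use two standard facts about semialgebraic sets [18]. First, such a set is a finite union of real analytic manifolds, and its dimension equals that of its Zariski closure. Second (curve selection), if $x$ is in the closure of a semialgebraic set $S$, there is a curve $\gamma$, analytic near $0$, with $\gamma(0)=x$ and $\gamma(t)\in S$ for small $t>0$.

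**Proof of Lemma 1.**

Let $\mu$ be supported in $B_R$. The mixture $f=\varphi_h*\mu$ extends to an entire function with
$$
|f(z)|\le C\exp\Big(\frac{2R\|z\|-\operatorname{Re}(z\cdot z)}{2h^2}\Big). \tag{4}
$$

Let $Z$ be the Zariski closure of $S$ in $\mathbb C^D$, and let $W$ be an irreducible component of $Z$, of complex dimension $d$. The semialgebraic set $S\cap W$ is Zariski dense in $W$, so it has real dimension $d$. Its intersection with the singular locus of $W$ has smaller dimension. Hence $S$ contains a connected real analytic $d$-manifold $M$ lying in the regular part of $W$.

Since $\nabla f=0$ on $M$, the function $f$ equals a positive constant there. The manifold $M\subset\mathbb R^D$ is totally real of maximal dimension in the regular part of $W$, which is connected [22]. By the identity theorem, $f$ equals this constant on all of $W$. There are finitely many components, so (4) gives
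$$
\operatorname{Re}(z\cdot z)\le2R\|z\|+C'\qquad(z\in Z). \tag{5}
$$

Consider $Z'=\{[1:z:z\cdot z]:z\in Z\}\subset\mathbb{CP}^{D+1}$. Its closure in the usual topology is a projective algebraic set [22]. We claim that this closure omits the point $o=[0:\dots:0:1]$.

Suppose that it contains $o$. Choose an irreducible algebraic curve in the closure that passes through $o$ and meets $Z'$, and parametrize a branch at $o$. This gives a meromorphic map $s\mapsto z(s)$ on a small disc, with $z(s)\in Z$ for $s\ne0$, such that $q(s)=z(s)\cdot z(s)$ satisfies
$$
(1+\|z(s)\|)/|q(s)|\to0\qquad(s\to0).
$$
In particular, $q$ has a pole at $0$. Along a ray on which its leading term is positive, $\operatorname{Re}q/|q|\to1$. This contradicts (5) and proves the claim.

There is therefore a homogeneous polynomial $F$, of some degree $k\ge1$, that vanishes on $Z'$ and has $F(0,\dots,0,1)=1$. The polynomial $\operatorname{Re}F(1,x,\|x\|^2)$ is circular. It vanishes on $Z\cap\mathbb R^D$, which is the smallest real algebraic set containing $S$. Now apply (3). □

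**Proof of Lemma 2.**

Let $P$ be a circular polynomial with zero set $V$. We take $Q=P^2\|x\|^{2N}$ for a large integer $N$. This polynomial is circular and nonnegative, and its zero set is $V$ because $0\in V$.

If (i) failed, curve selection would give an analytic curve ending in $V$ along which $\nabla\log Q$ is bounded. Then $\log Q$ would be bounded along the curve, which is impossible.

For (ii), put $w_s=\log P^2+s\log\|x\|^2$. If $x\notin V$ is stationary for $w_s$, taking the inner product of the gradient with $x$ shows that
$$
s=s(x):=-x\cdot\nabla P(x)/P(x).
$$
Let $S$ be the set of $x\notin V$ such that, for some $s\ge0$, we have $\nabla w_s(x)=0$ and $\nabla^2w_s(x)$ is positive semidefinite. This set is semialgebraic. It is bounded, because $s(x)\to-\deg P$ at infinity. It suffices to show that the closure of $S$ misses $V$. Then $s(x)$ is bounded on $S$, and any $N$ above this bound works.

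Suppose otherwise, and choose an analytic curve with $\gamma(0)\in V$ and $\gamma(t)\in S$ for small $t>0$. Put $a(t)=\log P(\gamma(t))^2$ and $b(t)=\log\|\gamma(t)\|^2$. With $s=s(\gamma(t))\ge0$, the definition of $S$ gives
$$
a'(t)+s\,b'(t)=0,\qquad a''(t)+s\,b''(t)\ge0. \tag{6}
$$
As $t\downarrow0$, we have $ta'\to n$ and $t^2a''\to-n$, where $n>0$ is the order of vanishing of $P(\gamma(t))^2$.

If $\gamma(0)=0$, then $b'>0$ for small $t$, which contradicts the first relation in (6). If $\gamma(0)\ne0$, then $b$ is analytic at $0$, and $b'\not\equiv0$ by (6). Hence $tb''/b'$ tends to some $l\ge0$, and
$$
t^2(a''+sb'')=t^2a''-(ta')\,\frac{tb''}{b'}\longrightarrow-n-nl<0 .
$$
This contradicts the second relation. □

**Proof of Lemma 3.**

We invert the powers of $T=\sum_jX_j^2$ explicitly and then expand $L^{-1}$ in a series. We work on the complex domain
$$
\Omega=\{z\in\mathbb C^D:\ \|z\|>1,\ \operatorname{Re}(z\cdot z)>\|z\|^2/2\}.
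$$

*Step 1: the powers of $T$.* For $\sigma\ge0$, put $A=1+2\varepsilon^2\sigma$ and $\tau=\sigma/A$. Then $d\tau/d\sigma=A^{-2}$, $\tau\le\sigma$, and $\varepsilon^2\tau\le1/2$. Define holomorphic functions on $\Omega$ by $u_0=1$ and
$$
u_n(z)=\frac1{(n-1)!}\int_0^\infty\tau^{n-1}A^{D/2-2}e^{-\sigma z\cdot z}\,d\sigma\qquad(n\ge1).
$$
Since $T=z\cdot z-2\varepsilon^2z\cdot\nabla-D\varepsilon^2+\varepsilon^4\Delta$, we have
$$
T\big(A^{D/2-2}e^{-\sigma z\cdot z}\big)=\big(A^{D/2}\,z\cdot z-D\varepsilon^2A^{D/2-1}\big)e^{-\sigma z\cdot z}=-\partial_\sigma\big(A^{D/2}e^{-\sigma z\cdot z}\big).
$$
Integration by parts gives
$$
Tu_n=u_{n-1}\qquad(n\ge1). \tag{7}
$$

*Step 2: a bound on $X^\alpha u_{k+n}$.* By (F3), for holomorphic $F$,
$$
X^\alpha F(z)=\partial_t^\alpha\big[e^{t\cdot z-\varepsilon^2t\cdot t/2}F(z-\varepsilon^2t)\big]_{t=0}.
$$
Taking $F=e^{-\sigma z\cdot z}$ and replacing $t$ by $\tau t$, we obtain
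$$
\tau^{|\alpha|}X^\alpha e^{-\sigma z\cdot z}=e^{-\sigma z\cdot z}\;\partial_t^\alpha\exp\big(\sigma\,t\cdot z-\sigma\varepsilon^2\tau\,t\cdot t/2\big)\Big|_{t=0}.
$$
On the polydisc $|t_j|\le1/(8\sqrt D)$, the last exponential has modulus at most $e^{\sigma(\|z\|/8+1/256)}$. Let $l=|\alpha|\le n$. Cauchy's estimate, together with $\tau^{n-l}\le(n-l)!\,16^{n-l}e^{\sigma/16}$, gives
$$
\big|\tau^nX^\alpha e^{-\sigma z\cdot z}\big|\le n!\,(16\sqrt D)^n\,e^{-\sigma\|z\|^2/4}\qquad(z\in\Omega).
$$
Since $n!\le(k+n-1)!$, it follows that for $|\alpha|\le n$,
$$
|X^\alpha u_{k+n}(z)|\le(16\sqrt D)^n\int_0^\infty\sigma^{k-1}(1+2\sigma)^De^{-\sigma\|z\|^2/4}\,d\sigma\le C(16\sqrt D)^n\|z\|^{-2k}. \tag{8}
$$

*Step 3: the series.* Put $a_0^\delta=1$ and $a_j^\delta(x)=\delta^{2j}a_j(x/\delta)$, so that $L=\sum_{j=0}^ka_j^\delta(X)T^{k-j}$. Define polynomials $b_n$ by the formal identity
$$
\Big(\sum_{j=0}^ka_j^\delta s^j\Big)\Big(\sum_{n\ge0}b_ns^n\Big)=1 .
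$$
Let $|\cdot|_1$ denote the sum of the absolute values of the coefficients. Because $\deg a_j\le j$, we have $|a_j^\delta|_1\le\delta^j|a_j|_1$. Induction gives $\deg b_n\le n$ and $|b_n|_1\le(C_1\delta)^n$, where $C_1=1+\sum_j|a_j|_1$.

By (8), for small $\delta$ the series
$$
u=\sum_{n\ge0}b_n(X)\,u_{k+n}
$$
converges uniformly on $\Omega$, and $|u-u_k|\le C\delta\|z\|^{-2k}$. It may be differentiated term by term, so (7) gives
$$
Lu=\sum_{j=0}^k\sum_{n\ge0}(a_j^\delta b_n)(X)\,u_{j+n}=u_0=1 .
$$

Finally, $(z\cdot z)^{-k}=\frac1{(k-1)!}\int_0^\infty\sigma^{k-1}e^{-\sigma z\cdot z}d\sigma$, and $|A^{D/2-k-1}-1|\le C\varepsilon^2\sigma(1+2\sigma)^D$. Hence
$$
|u(z)-(z\cdot z)^{-k}|\le C(\delta+\varepsilon^2)\|z\|^{-2k}\qquad(z\in\Omega).
$$
The function $u$ is real at real points, so it is positive there for small $\delta$ and $\varepsilon$. The derivative bounds follow from Cauchy's estimates, since $\Omega$ contains a complex neighborhood of fixed radius of $\{y\in\mathbb R^D:\|y\|\ge2\}$. □

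**Proof of Lemma 4.**

Write $r=\|y\|$. For $r<4$, put $\psi=1/(16-r^2)$ and $\eta=e^{-\psi}$. For $r\ge4$, put $\eta=0$. Let $\chi(r)$ be smooth and nondecreasing, with $\chi=0$ for $r\le2$ and $\chi=1$ for $r\ge3$. Set
$$
c=3^{-2k}/20,\qquad g=(1-\chi)c+\chi(1-\eta)u .
$$
Lemma 3 shows that $g>0$, that (i) holds, and that $\tilde p=0$ for $r\ge4$. Below, $o(1)$ refers to $\delta,\varepsilon\to0$ and is uniform in $y$.

*The region $r\le3$.* The coefficients of $L$ are polynomials in $(y,\delta,\varepsilon)$, and at $\delta=\varepsilon=0$ the operator is multiplication by $r^{2k}$. By Lemma 3, $\tilde p$ converges in $C^1(B_3)$ to
$$
p_0=1-(1-\chi)cr^{2k}-\chi(1-\eta).
$$
The radial derivative of this function is
$$
p_0'=-2k(1-\chi)cr^{2k-1}+\chi\eta'-\chi'\,(1-\eta-cr^{2k}).
$$
It is negative for $0<r\le3$, because $1-\eta\ge1-e^{-1/12}>1/20\ge cr^{2k}$ for $2\le r\le3$. Also $p_0(3)=\eta(3)>0$. Thus $\tilde p>0$ on $B_3$ for small $\delta$ and $\varepsilon$.

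*The region $3\le r<4$.* Here $\tilde p=L(\eta u)$. With $\omega=1+2\varepsilon^2\psi^2$, we have
$$
X_j(\eta v)=\eta\,(\omega y_j-\varepsilon^2\partial_j)v .
$$
For a positive function $b$, write $v=O^*(b)$ if $|\partial^\alpha v|\le C_\alpha b\,\psi^{|\alpha|}$ in this region for every $\alpha$. Such bounds multiply under products. Since $\psi\ge1/7$, we have $y_j,u=O^*(1)$ and $\omega=O^*(\omega)$. Since $\varepsilon\psi\le\omega$, the operator $\varepsilon^2\partial_j$ maps $O^*(b)$ into $O^*(\varepsilon\omega b)$. Expanding the product of operators gives
$$
X^\alpha(\eta u)=\eta\,\big[(\omega y)^\alpha u+O^*(\varepsilon\omega^{|\alpha|})\big].
$$
The polynomial $Q_\delta-\|x\|^{2k}$ has coefficients $O(\delta)$ and degree less than $2k$. Also $r^{2k}u=1+O^*(\delta+\varepsilon)$. Therefore
$$
\tilde p=\eta\,\big[\omega^{2k}+O^*\big((\delta+\varepsilon)\omega^{2k}\big)\big]. \tag{9}
$$
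This is positive for small $\delta$ and $\varepsilon$, which proves (ii).

*Radial decrease.* Differentiate (9), using $\nabla\psi=2\psi^2y$ and $\|\nabla\omega\|/\omega\le4\varepsilon\|\nabla\psi\|$. Together with the convergence on $B_3$, this gives
$$
\nabla\tilde p(y)=-\kappa(y)\,\big(y+o(1)\big)\qquad(1/2\le r<4), \tag{10}
$$
where $\kappa=-p_0'/r$ for $r\le3$ and $\kappa=2\eta\,\omega^{2k}\psi^2$ for $r>3$. The function $\kappa$ is positive and uniformly bounded. It is uniformly bounded away from zero for $1/2\le r\le31/8$.

For $1\le\|x\|\le4$, write
$$
x\cdot\nabla(\varphi_\varepsilon*\tilde p)(x)=\int\varphi_\varepsilon(x-y)\;x\cdot\nabla\tilde p(y)\,dy .
$$
If $\|y-x\|\le1/2$, then $x\cdot y\ge\|x\|/2$, and (10) gives $x\cdot\nabla\tilde p(y)\le0$. On the ball of radius $1/16$ about $x-\frac3{16}x/\|x\|$, this quantity is below a fixed negative constant, and $\|y-x\|\le1/4$. Hence the integral is at most
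$$
\varepsilon^{-D}\big(-c_1e^{-1/(32\varepsilon^2)}+c_2e^{-1/(8\varepsilon^2)}\big)
$$
for constants $c_1,c_2>0$. This is negative for small $\varepsilon$. For $\|x\|>4$, statement (iii) follows from (F1). □

**Proof of Lemma 6.**

Let $U$ be the interior of $B_R$. Define $Mv=\varphi_h\,Q(h^2\nabla)(v/\varphi_h)$, and let $\mathcal H$ be the space of smooth real functions on $\mathbb R^D$ with $Mv=0$ in $U$.

The operator $Q(h^2\nabla)$ has constant coefficients and principal part $h^{4k}\Delta^k$, so it is elliptic. It has a real fundamental solution $E$. For closed balls $K\subset\operatorname{int}K'$ with $K'\subset U$, we have the interior estimate [23]
$$
\sup_K\|\nabla v\|\le C_{K,K'}\|v\|_{L^1(K')}\qquad(v\in\mathcal H). \tag{11}
$$

*Step 1.* Given $\theta'>0$, we construct a finite positive measure $\nu$, concentrated on a countable subset of $U$, such that $\nu-p\,dy$ annihilates $\mathcal H$ and has norm at most $\theta'$ as a functional on $C^1(B_R)$. We identify densities with measures.

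Start with $p_1=p$. Suppose that $p_n$ is integrable on $U$ and bounded below by a positive constant on each compact subset of $U$. Choose $K$ and $K'$ as above with $\int_Kp_n\ge\frac12\int p_n$. Partition $K$ into finitely many cells of diameter at most $d$. Let $\nu_n$ place half of the $p_n$-mass of each cell at one point of that cell. By (11),
$$
\Big|\frac12\int_Kv\,p_n-\int v\,d\nu_n\Big|\le C_nd\,\|v\|_{L^1(K')}\qquad(v\in\mathcal H),
$$
with $C_n$ independent of $d$. By the Hahn–Banach theorem, the functional inside the absolute value equals $\int v\,r_n$ on $\mathcal H$, for some $r_n$ supported in $K'$ with $|r_n|\le C_nd$. Put
$$
p_{n+1}=p_n-\tfrac12\mathbf 1_Kp_n+r_n,\qquad e_n=\nu_n+p_{n+1}-p_n .
$$
Then $e_n$ annihilates $\mathcal H$. For sufficiently small $d$, the function $p_{n+1}$ is again bounded below by a positive constant on each compact subset of $U$, we have $\int p_{n+1}\le\frac45\int p_n$, and $e_n$ has norm at most $2^{-n}\theta'$ on $C^1(B_R)$.

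The masses of $p_n$ and $\nu_n$ tend to zero geometrically. Hence $\nu=\sum_n\nu_n$ is finite, and $\nu-p=\sum_ne_n$ has the required properties.

*Step 2.* Fix a smooth, compactly supported function $\zeta$ equal to $1$ on $U$, and put
$$
J(x,y)=\varphi_h(y)\,\Big(E*\frac{\zeta\,\varphi_h(x-\cdot)}{\varphi_h}\Big)(y).
$$
This function is smooth in $(x,y)$, and $M_yJ(x,y)=\varphi_h(x-y)$ for $y\in U$. Since $\varphi_h(x-y)/\varphi_h(y)=e^{(x\cdot y-\|x\|^2/2)/h^2}$, we also have $M_y\varphi_h(x-y)=Q(x)\varphi_h(x-y)$.

Thus $\varphi_h(x-\cdot)-Q(x)J(x,\cdot)$ belongs to $\mathcal H$ for every $x$. Integrating it against $\nu-p$ gives
$$
\varphi_h*\nu-\varphi_h*p=QH,\qquad H(x)=\int J(x,y)\,d(\nu-p)(y).
$$
Finally, $\|H\|_{C^2(B_R)}\le C\theta'$, where $C$ depends only on $J$ and $R$. Choose $\theta'=\theta/C$. □
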